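\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newcommand{\Eadv}{{\cal E}^{\rm adv}}
\newcommand{\CS}{C_{\rm SNC}}
\newcommand{\CKS}{C_{\text{\rm KRP-by-SNC}}}
\newcommand{\CK}{C_{\rm KRP}}

\begin{document}

\title{Asymptotic advantage of the key relay protocol over secure network coding for one user pair on a planar graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A key relay protocol (KRP) uses public discussion to turn keys shared along the edges of a network into keys for distant users. Secure network coding (SNC) works with secret channels and no public discussion. Kato, Fujiwara, and Tsurumaru separated the two in the one-shot setting, with nine user pairs. They asked whether the gap survives asymptotically, and conjectured that it disappears on planar graphs and for a single pair. We answer the question and refute both conjectures. On a planar graph with one user pair and prescribed wiretap sets, a KRP has rate $3$, while the capacity of SNC is at most $3-1/26$. The bound allows nonlinear coding, any number of rounds on a fixed schedule, vanishing error, and weak secrecy. On a second planar graph, a gap remains even if the network code only has to generate a random key. In the one-shot setting with perfect security the gap is unbounded: a KRP can serve $k$ pairs where SNC serves at most one. For linear, perfectly secure KRPs on $N$ nodes, the asymptotic gap is at most a factor $O(\log N)$.
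\end{abstract}

\section{Introduction}

A quantum key distribution (QKD) link supplies secret bits only to its two end points. QKD networks reach distant users by a key relay protocol (KRP), in which intermediate nodes publicly announce functions of their local keys. Secure network coding (SNC) \cite{CY,CHK} also delivers secrets across a partly wiretapped network, but it has no public channel, so every transmitted bit uses up edge capacity. This paper studies how much is gained by free public discussion.

Kato, Fujiwara, and Tsurumaru \cite{KFT} proved that KRPs are equivalent to SNC with public channels added. Their main separation (Theorem 2 of Ref.~\cite{KFT}) is an undirected graph on which a KRP gives one bit to each of nine user pairs, and no SNC scheme does. The proof orders the edges by their time of use, and so depends on each edge being used only once. They asked whether a gap remains asymptotically. They also conjectured that there is none on planar graphs, and none for a single pair.

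Ando et al.\ \cite{Ando} recently confirmed the single-pair conjecture for one-shot protocols whose key is one symbol. They also gave a one-shot separation from linear SNC, for a key common to four terminals. Their results do not address longer keys for one pair, or a gap in capacity.

We obtain the following results (Table~\ref{tab:results}). Throughout, protocols without public channels follow a transmission schedule fixed in advance.

First, there is a gap in capacity for a single pair on a planar graph with suitable wiretap sets (Theorem~\ref{thm:asym}). This answers the question of Ref.~\cite{KFT} and refutes both conjectures. We prove a gap against SNC, and also against KRP-by-SNC, the more permissive model of Ref.~\cite{KFT} in which the users only need a random key. The factors we obtain are close to one. Unlike the example of Ref.~\cite{KFT}, ours use nonempty wiretap sets. For a single pair this is unavoidable, since otherwise routing attains the minimum cut.

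Second, for perfectly secure one-shot protocols, the advantage of the KRP is unbounded: it can be $k$ pairs against one (Theorem~\ref{thm:oneshot}).

Third, long blocks limit the advantage. SNC can reproduce the rates of any linear, perfectly secure KRP up to a factor logarithmic in the number of nodes (Theorem~\ref{thm:upper}).

\begin{table*}[t]
\caption{Separations between the KRP and protocols without public channels.}
\label{tab:results}
\centering
\begin{tabular}{l|lllll}
 & Users & Setting & Compared with & KRP & Without public channels\\
\hline
Ref.~\cite{KFT} & 9 pairs & one-shot, no wiretapping & SNC, KRP-by-SNC & 9 pairs & not all 9 pairs\\
Ref.~\cite{Ando} & group of 4 & one-shot & linear SNC & 1 symbol & infeasible\\
Theorem~\ref{thm:asym} & 1 pair & asymptotic, planar & SNC & rate 3 & rate $\le 3-1/26$\\
Theorem~\ref{thm:asym} & 1 pair & asymptotic, planar & SNC, KRP-by-SNC & rate 14 & rate $\le 14-1/174$\\
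Theorem~\ref{thm:oneshot} & $k$ pairs & one-shot & SNC, KRP-by-SNC & $k$ pairs & at most 1 pair
\end{tabular}
\end{table*}

The separations rest on one new inequality for a four-node subgraph (Lemma~\ref{lmm:bridge}). A KRP can impose local parity constraints on the edge values even when the constraints depend on each other circularly. A network code must produce those values in some order, and the inequality bounds the cost of doing so at every block length.

Circular dependencies in network codes were studied in Refs.~\cite{HKNW,BK}. A related nondeterministic model is due to Braverman and He (see the account in Ref.~\cite{LLL}). For directed networks, Langberg and Effros \cite{LE} showed that distributing a key can be easier than reconstructing source information. Our general entropy tools are versions of the input--output inequality \cite{Jain} and of dependence balance \cite{HW,GK}; see also the transcript inequalities of Refs.~\cite{DPP,LLL}. Theorem~\ref{thm:upper} uses R\"acke's tree decompositions \cite{Racke}.

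\section{The KRP and SNC with arbitrary block length}

We use the models of Ref.~\cite{KFT}, with $n$ bits per edge in place of one. The case $n=1$ is called \emph{one-shot}. Addition of bits is modulo two.

\subsection{Setting}

A network consists of a connected undirected graph $G=(V,E)$, user pairs $u_i=(u_i^1,u_i^2)$, and a family $\Eadv$ of wiretap sets $F\subseteq E$. Parallel edges are allowed, and $\Eadv$ is always understood to contain $\varnothing$. The adversary is passive. She chooses one $F\in\Eadv$, and the protocol cannot depend on her choice.

Each node $v$ starts with a private random variable $U_v$, and these variables are independent. We may take them to be finite-valued, since in a given protocol a node has only finitely many deterministic strategies.

\subsection{Protocols}

\begin{Dfn}[KRP]
Each edge $e$ gives both of its ends an independent uniform local key $r_e\in\{0,1\}^n$. The nodes then make any finite number of public announcements, and each user $u_i^j$ outputs a key $K_i^j$. The adversary's information $A(F)$ consists of the announcements and of $(r_e)_{e\in F}$.
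\end{Dfn}

A KRP is \emph{linear} if the $U_v$ are uniform bit strings and all announcements and outputs are computed by $\mathbb F_2$-linear maps.

\begin{Dfn}[KRP-by-SNC and SNC]
\label{dfn:snc}
The nodes send bits to their neighbors on a schedule fixed in advance. Each edge carries at most $n$ bits, counting both directions. Each bit is an arbitrary function of the sender's $U_v$ and of the bits it has received so far. The adversary's information $A(F)$ consists of all bits sent on $F$.

In a KRP-by-SNC, each user $u_i^j$ finally outputs a key $K_i^j$. An SNC scheme is the special case in which one user of each pair is the sender, and its key is a uniform message contained in its private variable.
\end{Dfn}

\subsection{Security criteria}

A protocol is \emph{perfectly secure} if $K_i^1=K_i^2$ always holds for every $i$, and the tuple $(K_i^1)_i$ is uniform and independent of $A(F)$ for every $F\in\Eadv$. For capacities we use a weaker criterion, which makes the upper bounds stronger.

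\begin{Dfn}[Capacity for one pair]
A rate $R$ is achievable if there are protocols with $n\to\infty$ and outputs $K^1,K^2\in\{0,1\}^{\lceil nR\rceil}$ such that $\Pr[K^1\ne K^2]\to0$ and
\[
H(K^1\mid A(F))\ge nR-o(n)\quad\text{for all }F\in\Eadv .
\]
The suprema of achievable rates in the three models are $\CK$, $\CKS$, and $\CS$. In $\CS$, either user may be chosen as the sender.
\end{Dfn}

A secret channel can be simulated by a one-time pad with the local key \cite{KFT}. This preserves the block length, linearity, and security. Hence
\[
\CS\le\CKS\le\CK .
\]

\section{Main results: Size of the gap between the KRP and SNC}

\subsection{The gap persists asymptotically, for one pair on a planar graph}

Each of the two inequalities above can be strict.

\begin{Thm}[Capacity of SNC $\ne$ capacity of KRP-by-SNC $\ne$ capacity of KRP]
\label{thm:asym}
There are planar graphs $G_1$ and $G_2$, each with one user pair and a family of wiretap sets, with the following properties.
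\begin{enumerate}
\item $G_1$ has $35$ nodes, and
\[
\CS\le 3-\tfrac1{26}<3\le\CKS\le\CK .
\]
\item $G_2$ has $149$ nodes, and
\[
\CS\le\CKS\le14-\tfrac1{174}<14\le\CK .
\]
\end{enumerate}
The rates $3$ and $14$ are attained by linear, perfectly secure, one-shot protocols.
\end{Thm}

The proof is in Section~\ref{sec:asym}. A one-shot scheme can be repeated, so these graphs also have a gap in the one-shot setting of Ref.~\cite{KFT}.

\subsection{The one-shot gap is unbounded}

We say that a one-shot protocol \emph{serves} a set of pairs if it is perfectly secure and gives one bit to each pair in the set. The other pairs output nothing, and their nodes may help.

\begin{Thm}[$k$ pairs by the KRP, at most one by SNC]
\label{thm:oneshot}
For every $k\ge2$ there is a network with $8k^2-6k$ nodes, $k$ user pairs, and a family of wiretap sets, on which a linear one-shot KRP serves all $k$ pairs. On this network, no one-shot KRP-by-SNC serves two pairs. In particular no one-shot SNC scheme does, whichever users are the senders.
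\end{Thm}

The proof is in Section~\ref{sec:oneshot}.

\subsection{The asymptotic gap of linear KRPs is at most logarithmic}

The ratio in Theorem~\ref{thm:oneshot} grows as $\sqrt{|V|}$. For linear KRPs this cannot happen with long blocks.

\begin{Thm}[Simulation of linear KRPs by SNC]
\label{thm:upper}
Suppose that a linear, perfectly secure KRP of block length $n$ gives $\ell_i$ bits to each pair $i$. For every choice of senders, there is a perfectly secure SNC scheme on the same network, of some block length, that gives every pair $i$ a rate at least $\ell_i/(cn\log|V|)$. Here $c$ is an absolute constant.
\end{Thm}

The proof is in Section~\ref{sec:upper}.

\section{Proof of Theorem \ref{thm:asym}}
\label{sec:asym}

We build a subnetwork called a link, whose two ends can share a key at a certain rate. Without public channels, a link working near that rate can pass only a limited amount of information in one of its two directions (Lemma~\ref{lmm:link}). The graphs $G_1$ and $G_2$ are arranged so that their links would have to exceed this limit.

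\subsection{Notation and two general lemmas}
\label{sec:notation}

Fix a protocol as in Definition~\ref{dfn:snc}, with two outputs $K^1,K^2$. Write $S_F$ for all the bits sent on an edge set $F$, and put
\begin{equation}
\ell:=\min_{F\in\Eadv}I(K^1;K^2\mid S_F).
\end{equation}
By Fano's inequality, protocols achieving a rate $R$ have $\ell\ge nR-o(n)$. It therefore suffices to bound $\ell/n$.

For $W\subseteq V$, let $\partial W$ be the set of edges with exactly one end in $W$. The \emph{view} $\Omega_W$ consists of $U_W=(U_v)_{v\in W}$ and all bits sent or received by nodes of $W$.

Give each transmitted bit a weight, equal to its entropy conditioned on the earlier bits of the same edge. The \emph{flow} on an edge $e$ in a given direction is the total weight of the bits sent in that direction. By the chain rule, the two flows on $e$ add up to $H(S_e)\le n$. Let ${\rm in}(W)$ and ${\rm out}(W)$ be the total flows into and out of $W$, and define
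\begin{equation}
\eta(W):=I(U_W;S_{\partial W}),\quad \rho(W):={\rm out}(W)-\eta(W).
\end{equation}

The next two lemmas are proved in the Appendix.

\begin{Lmm}
\label{lmm:flow}
(a) For $F\subseteq\partial W$, the entropy $H(\Omega_W\mid U_W,S_F)$ is at most the flow into $W$ on $\partial W\setminus F$.

(b) Let $N_1,N_2,\dots$ be disjoint node sets with union $N$, and let $F_{ij}$ be the set of edges between $N_i$ and $N_j$. Then
\[
\sum_iH(\Omega_{N_i})\le H(U_N)+\sum_{i<j}H(S_{F_{ij}})+{\rm in}(N).
\]
\end{Lmm}

\begin{Lmm}
\label{lmm:cut}
Partition $V$ into $N_1,N_2,W_1,\dots,W_t$, where $t\ge0$ and no edge joins two different $W_i$. Suppose that $K^j$ is a function of $\Omega_{N_j}$ for $j=1,2$. Let $F_{12}$ be the set of edges between $N_1$ and $N_2$. If every edge of $F\in\Eadv$ has an end in $N_1\cup N_2$, then
\[
\ell\le H(S_{F_{12}}\mid S_F)+\sum_{i=1}^t\rho(W_i).
\]
\end{Lmm}

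\subsection{Description of the graphs $G_1$ and $G_2$}

\subsubsection{Bridges}
A \emph{bridge} (Fig.~\ref{fig:bridge}) has four nodes $A,B,C,D$ and five internal edges,
\[
P_2=\{A,C\},\quad Q_2=\{A,B\},\quad X_v=\{D,v\}\ \ (v=A,B,C).
\]
Four more edges, its \emph{ports}, lead to the outside. The ports $P_1$ and $Q_3$ are attached to $B$, and the ports $Q_1$ and $P_3$ to $C$. We refer to the nine edges as $P$-edges, $Q$-edges, and $X$-edges. Exchanging $B$ with $C$ and $P$ with $Q$ is a symmetry of the bridge.

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=2pt}]
\node[v] (B) at (0,1.3) {$B$};
\node[v] (C) at (0,-1.3) {$C$};
\node[v] (D) at (-1.2,0) {$D$};
\node[v] (A) at (1.2,0) {$A$};
\draw (-3,1.3) -- node[above] {$P_1$} (B);
\draw (B) -- node[above] {$Q_3$} (3,1.3);
\draw (-3,-1.3) -- node[below] {$Q_1$} (C);
\draw (C) -- node[below] {$P_3$} (3,-1.3);
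\draw (D) -- node[left] {$X_B$} (B);
\draw (D) -- node[left] {$X_C$} (C);
\draw (D) -- node[above] {$X_A$} (A);
\draw (A) -- node[right] {$Q_2$} (B);
\draw (A) -- node[right] {$P_2$} (C);
\end{tikzpicture}
\caption{A bridge. The KRP puts a bit $p$ on the $P$-edges, a bit $q$ on the $Q$-edges, and $p+q$ on the $X$-edges. A network code can produce these values when $p$ and $q$ both arrive from the right, but not when both arrive from the left.}
\label{fig:bridge}
\end{figure}

\subsubsection{Chains and links}
A \emph{chain} is a row of bridges. Each bridge has one $P$-port and one $Q$-port on its left, and its other two ports on its right. The right $P$-port of each bridge is the left $P$-port of the next, and likewise for $Q$. The chain is \emph{straight} if $P_1$ and $Q_1$ are on the left in every bridge.

The \emph{link} $\Lambda(m,L)$ consists of $m$ straight chains of $L$ bridges each, placed in parallel between two end nodes. The leftmost ports lead to one end, the \emph{entrance}. The rightmost ports lead to the other end, the \emph{exit}. A \emph{basic set} of the link consists of all $P$-edges of one chain, or all $Q$-edges of one chain. There are $2m$ basic sets.

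A link has a plane drawing with both ends on the outer face. To obtain it, draw every second bridge of each chain as in Fig.~\ref{fig:bridge}, and the others upside down.

\subsubsection{The graph $G_1$}
Take two copies of $\Lambda(2,2)$ with a common exit $w$. Their entrances are the users $u^1$ and $u^2$. The wiretap sets are the basic sets of the two links. This graph is planar and has $3+2\cdot16=35$ nodes.

\subsubsection{The graph $G_2$}
Take the users $u^1,u^2$ and three nodes $w_0,w_1,w_2$. For $j=1,2$, join $u^1$ to $w_j$ by a set $E_j$ of seven parallel edges, and $w_j$ to $u^2$ by another such set $E'_j$. Add three copies $\Lambda_1,\Lambda_2,\Lambda_3$ of $\Lambda(4,3)$. All three have entrance $w_0$, and their exits are $w_1$, $w_2$, and $u^2$, respectively.

The wiretap sets are $E'_j\cup F$, where $j\in\{1,2\}$ and $F$ is a basic set of any of the three links. Drawing $w_0$ inside the cycle $u^1w_1u^2w_2$ shows that $G_2$ is planar. It has $5+3\cdot48=149$ nodes.

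\subsection{Secure protocols on $G_1$ and $G_2$}

In this subsection $n=1$.

\subsubsection{A KRP-by-SNC on $G_1$}
Two bits $p,q$ entering a bridge at $P_3,Q_3$ can cross it as follows. Node $C$ sends $p$ to $A$, and $B$ sends $q$ to $A$. Then $A$ sends $p+q$ to $D$, which forwards it to $B$ and $C$. Finally $B$ sends $p$ on $P_1$, and $C$ sends $q$ on $Q_1$.

The node $w$ chooses a uniform key $(\kappa_1,\kappa_2,\kappa_3)$. For each link it chooses a fresh uniform bit $y$, and sends the four bits $y$, $y+\kappa_1$, $y+\kappa_2$, $y+\kappa_3$ through the two chains. Both users recover the key. A basic set carries only one of the four bits, so the key is perfectly secret. Thus $\CKS\ge3$.

\subsubsection{A KRP on $G_2$}

\begin{Lmm}
\label{lmm:chain}
The nodes of any chain can make linear announcements that determine public bits $\delta_e$ with the following property. The value $r_e+\delta_e$ is a common bit $p$ on all $P$-edges and a common bit $q$ on all $Q$-edges. The pair $(p,q)$ is uniform and independent of the announcements.
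\end{Lmm}

\begin{proof}
Impose the following equations on the edge values of every bridge:
\begin{align*}
A:&\quad X_A=P_2+Q_2,\\
B:&\quad Q_2=Q_3,\quad P_1=X_B+Q_3,\\
C:&\quad P_2=P_3,\quad Q_1=X_C+P_3,\\
D:&\quad X_A=X_B=X_C .
\end{align*}
Their solutions on the chain are exactly the assignments of $p$, $q$, and $p+q$ to the $P$-, $Q$-, and $X$-edges. Write the system as $\mathsf Mx=0$. Each equation involves only the edges at one node, so the nodes can announce $\mathsf Mr$. Let $\delta$ be a solution of $\mathsf M\delta=\mathsf Mr$, chosen as a fixed linear function of $\mathsf Mr$. Given $\mathsf Mr$, the vector $r+\delta$ is uniform on the kernel of $\mathsf M$.
\end{proof}

Apply the lemma to all chains of $G_2$. The ends of $\Lambda_i$ then share eight uniform bits $y_0,\dots,y_7$, and a basic set reveals only one of them. They form the seven-bit string $\kappa_i=(y_1+y_0,\dots,y_7+y_0)$. The triple $(\kappa_1,\kappa_2,\kappa_3)$ is uniform given the announcements and the local keys of any one basic set.

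Let $a_j$ and $a'_j$ be the strings of local keys on $E_j$ and $E'_j$. For $j=1,2$, the node $w_0$ announces $\kappa_j+\kappa_3$, and $w_j$ announces $a_j+a'_j+\kappa_j$. The user $u^2$ knows $\kappa_3,a'_1,a'_2$, and so recovers the $14$-bit key $(a_1,a_2)$ held by $u^1$.

Fix the key and $j\in\{1,2\}$. The four announced strings together with $a'_j$ are then a bijective function of $(\kappa_1,\kappa_2,\kappa_3,a'_1,a'_2)$. They are therefore uniform whatever the key is. This proves perfect secrecy, and $\CK\ge14$.

\subsection{Upper bounds without public channels}

Both bounds use the following lemma, which we prove in Section~\ref{sec:link}.

\begin{Lmm}
\label{lmm:link}
Let a network with one user pair contain a link $\Lambda=\Lambda(m,L)$ with $m\ge2$. Split the nodes outside the bridges of $\Lambda$ into two sides, each containing one user and one end of $\Lambda$. Suppose that the edges joining the two sides form a set $F_0$ together with $c$ further edges. Suppose also that $F_0\cup F\in\Eadv$ for every basic set $F$ of $\Lambda$. Put $\Delta=(c+2m-1)n-\ell$. Then the flow $\Phi$ from the entrance into $\Lambda$ satisfies
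\[
\Phi\le m(n+8\Delta)+2^{-L}m(n-8\Delta).
\]
\end{Lmm}

\subsubsection{SNC on $G_1$}
By symmetry we may assume that $u^1$ is the sender. Apply Lemma~\ref{lmm:link} to its link, with $\{u^1\}$ as one side, $F_0=\varnothing$, and $c=0$. Then $\Delta=3n-\ell$ and $\Phi\le\frac52n+12\Delta$.

Let $W=V\setminus\{u^1\}$. The message $K^1$ is independent of $U_W$, so Lemma~\ref{lmm:flow}(a) gives
\[
\ell\le I(K^1;\Omega_W)=I(K^1;\Omega_W\mid U_W)\le\Phi .
\]
Hence $3n-\Delta\le\frac52n+12\Delta$, that is, $\Delta\ge n/26$. This proves item 1).

\subsubsection{KRP-by-SNC on $G_2$}
Put $\Delta=14n-\ell$. Lemma~\ref{lmm:link} applies to each of the three links with $c=7$. For $\Lambda_j$ with $j=1,2$, take $\{u^1,w_j\}$ as one side and $F_0=E'_j$. For $\Lambda_3$, take $\{u^2\}$ as one side and $F_0=E'_1$. Each link thus receives a flow of at most $\frac92n+28\Delta$ from $w_0$, and
\begin{equation}
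{\rm out}(\{w_0\})\le\tfrac{27}2n+84\Delta .
\label{eq:hub}
\end{equation}

We now bound the same flow from below. Lemma~\ref{lmm:cut}, with $N_1=\{u^1\}$, $t=0$, and a wiretap set containing $E'_j$, gives
\[
\ell\le7n+H(S_{E_j}\mid S_{E'_j})\le14n-I(S_{E_j};S_{E'_j}).
\]
So $I(S_{E_j};S_{E'_j})\le\Delta$ for $j=1,2$.

Partition $N=V\setminus\{w_0\}$ into four sets. Let $N_1=\{u^1\}$, and let $N_2$ consist of $u^2$ and the bridges of $\Lambda_3$. For $j=1,2$, let $N_{j+2}$ consist of $w_j$ and the bridges of $\Lambda_j$. By Lemma~\ref{lmm:flow}(b),
\begin{multline*}
\sum_{i=1}^4H(\Omega_{N_i})\le H(U_N)+{\rm out}(\{w_0\})\\
+\sum_{j=1,2}\bigl(H(S_{E_j})+H(S_{E'_j})\bigr).
\end{multline*}
On the other hand,
\begin{align*}
H(\Omega_{N_1})+H(\Omega_{N_2})&\ge\ell+H(\Omega_{N_1},\Omega_{N_2}),\\
H(\Omega_{N_{j+2}})&\ge H(S_{E_j},S_{E'_j})\\
&\quad+H(\Omega_{N_{j+2}}\mid\Omega_{N_1},\Omega_{N_2}).
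\end{align*}
The second inequality holds because $(S_{E_j},S_{E'_j})$ is a function of $\Omega_{N_{j+2}}$ and also of $(\Omega_{N_1},\Omega_{N_2})$. The four views together contain $U_N$, so
\[
\sum_{i=1}^4H(\Omega_{N_i})\ge\ell+H(U_N)+\sum_{j=1,2}H(S_{E_j},S_{E'_j}).
\]
Comparing the two estimates, we get
\[
{\rm out}(\{w_0\})\ge\ell-\sum_{j=1,2}I(S_{E_j};S_{E'_j})\ge14n-3\Delta .
\]
With \eqref{eq:hub} this gives $87\Delta\ge n/2$, that is, $\Delta\ge n/174$. This proves item 2).

\subsection{Proof of Lemma \ref{lmm:link}}
\label{sec:link}

Consider a bridge with node set $W$. From now on, the name of an edge also denotes the bits sent on it. Let $f$ be the total flow into $W$ on $P_1$ and $Q_1$, and let $g$ be the total flow into $W$ on $P_3$ and $Q_3$. Let $\sigma$ be the smallest of the four numbers
\begin{equation}
H(P_a\mid Q_1,Q_2,Q_3),\ \ H(Q_a\mid P_1,P_2,P_3)\quad(a=1,3).
\label{eq:sigma}
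\end{equation}

\begin{Lmm}[Bridge inequality]
\label{lmm:bridge}
In any protocol as in Definition~\ref{dfn:snc}, every bridge satisfies
\[
8\sigma+5\rho(W)+H(P_3,Q_3)+2f+g\le23n .
\]
\end{Lmm}

We prove this in Section~\ref{sec:bridge}. Here we derive Lemma~\ref{lmm:link} from it.

For each bridge of $\Lambda$, put
\[
\tau=\min\{\rho(W),H(P_3,Q_3)\},\quad\alpha=n-\sigma,\quad\beta=2n-\tau .
\]
Both $\alpha$ and $\beta$ are nonnegative. Let $f'$ be the flow out of $W$ on $P_3$ and $Q_3$. Then $g=H(P_3)+H(Q_3)-f'\ge\tau-f'$. Lemma~\ref{lmm:bridge} gives $8\sigma+7\tau+2f-f'\le23n$, or equivalently
\begin{equation}
2f-f'\le n+8\alpha+7\beta .
\label{eq:step}
\end{equation}

Fix a position $j\in\{1,\dots,L\}$, and let the subscript $i$ refer to the $j$-th bridge of chain $i$. We claim that
\begin{equation}
\alpha_i+\sum_{i'\ne i}\beta_{i'}\le\Delta\quad\text{for every }i.
\label{eq:deficit}
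\end{equation}
To see this, extend the two sides to a partition of $V$ as follows.
\begin{itemize}
\item In every chain, the bridges before position $j$ join the side of the entrance. Those after it join the side of the exit.
\item In chain $i$, the $j$-th bridge joins one of the sides, chosen so that a port attaining the minimum in \eqref{eq:sigma} runs between the sides.
\item In a chain $i'\ne i$, the $j$-th bridge is kept as a separate part if $\tau_{i'}$ equals its value of $\rho$. Otherwise it joins the side of the entrance.
\end{itemize}
Let $F$ consist of the $Q$-edges of chain $i$ if the minimizing port is a $P$-port, and of its $P$-edges otherwise. Apply Lemma~\ref{lmm:cut} with the wiretap set $F_0\cup F$. The edges outside $\Lambda$ contribute at most $cn$. Chain $i$ has two edges between the sides, one of which is wiretapped, and it contributes at most $\sigma_i$. Each other chain contributes at most $\tau_{i'}$. Hence $\ell\le cn+\sigma_i+\sum_{i'\ne i}\tau_{i'}$, which is \eqref{eq:deficit}.

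Summing \eqref{eq:deficit} over $i$ and using $m\ge2$, we get $\sum_i(\alpha_i+\beta_i)\le m\Delta$. Let $\Phi_j$ be the total rightward flow into the bridges at position $j$, and $\Phi_{L+1}$ the flow from $\Lambda$ into the exit. Summing \eqref{eq:step} over the chains gives
\[
2\Phi_j-\Phi_{j+1}\le\theta,\qquad\theta:=m(n+8\Delta).
\]
Thus $\Phi_j-\theta\le(\Phi_{j+1}-\theta)/2$ for every $j$. Since $\Phi_{L+1}\le2mn$, we conclude that $\Phi=\Phi_1\le\theta+2^{-L}(2mn-\theta)$. This is Lemma~\ref{lmm:link}.

\subsection{Proof of Lemma \ref{lmm:bridge}}
\label{sec:bridge}

Write $T=(P_1,P_3,Q_1,Q_3)$, $\eta=\eta(W)=I(U_W;T)$, and $W'=\{A,C,D\}$. For a port $e$, let $J(e)$ be the flow into the bridge on $e$. For an internal edge, let $J_{vv'}$ be the flow from $v$ to $v'$. Lemma~\ref{lmm:flow}(a) gives
\begin{align}
H(\Omega_B)&\le H(U_B)+J(P_1)+J(Q_3)\nonumber\\
&\qquad+J_{AB}+J_{DB},\label{eq:a1}\\
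H(\Omega_{W'}\mid Q_1,Q_2)&\le H(U_{W'})+J(P_3)+J_{BD},\label{eq:a2}\\
H(\Omega_{W'})&\le H(U_{W'})+J(P_3)+J(Q_1)\nonumber\\
&\qquad+J_{BA}+J_{BD}.\label{eq:a3}
\end{align}
To account for the private randomness, put $\xi=H(Q_2\mid T)$ and
\[
\zeta=H(U_B\mid T,Q_2)+H(U_{W'}\mid T,Q_2).
\]
Since $I(U_W;T,Q_2)\le\eta+\xi$, we have
\begin{equation}
\zeta\ge H(U_W\mid T,Q_2)\ge H(U_B)+H(U_{W'})-\eta-\xi .
\label{eq:zeta}
\end{equation}

\paragraph{First step: the flow from $A$ to $B$}
The view $\Omega_B$ contains $P_1,Q_2,Q_3,U_B$, and $\Omega_{W'}$ contains $P_3,Q_1,Q_2,U_{W'}$. Hence
\begin{align*}
&H(\Omega_B)+H(\Omega_{W'}\mid Q_1,Q_2)\\
&\quad\ge H(P_1,Q_2,Q_3)+H(P_3\mid Q_1,Q_2)+\zeta\\
&\quad\ge\bigl(H(Q_3)+\sigma+\xi\bigr)+\sigma+\zeta .
\end{align*}
In the last line we expanded the triple in the order $Q_3,P_1,Q_2$. Combine this with \eqref{eq:a1}, \eqref{eq:a2}, \eqref{eq:zeta}, and $J_{BD}+J_{DB}\le n$. We obtain
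\begin{equation}
2\sigma+H(Q_3)\le\eta+J(P_1)+g+J_{AB}+n .
\label{eq:b1}
\end{equation}
By the symmetry of the bridge,
\begin{equation}
2\sigma+H(P_3)\le\eta+J(Q_1)+g+J_{AC}+n .
\label{eq:b2}
\end{equation}

\paragraph{Second step: what $Q_2$ reveals about $Q_3$}
In the same way,
\begin{align*}
&H(\Omega_B)+H(\Omega_{W'})\\
&\quad\ge H(P_1,Q_2,Q_3)+H(P_3,Q_1,Q_2)+\zeta\\
&\quad\ge\bigl(H(Q_2)+H(Q_3\mid Q_2)+\sigma\bigr)\\
&\qquad+\bigl(H(Q_1)+\sigma+\xi\bigr)+\zeta .
\end{align*}
Here the orders of expansion are $Q_2,Q_3,P_1$ and $Q_1,P_3,Q_2$. Combine this with \eqref{eq:a1}, \eqref{eq:a3}, \eqref{eq:zeta}, and $J_{AB}+J_{BA}=H(Q_2)$. We obtain
\begin{equation}
2\sigma+H(Q_1)+H(Q_3\mid Q_2)\le\eta+f+g+n .
\label{eq:b3}
\end{equation}
By symmetry,
\begin{equation}
2\sigma+H(P_1)+H(P_3\mid P_2)\le\eta+f+g+n .
\label{eq:b4}
\end{equation}

\paragraph{Third step: the flow into $A$}
The node $A$ sees $P_2$ and $Q_2$. Using Lemma~\ref{lmm:flow}(a) once more,
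\begin{align}
&H(P_3,Q_3)-H(P_3\mid P_2)-H(Q_3\mid Q_2)\nonumber\\
&\quad\le I(T;\Omega_A)\le I(T;U_A)+H(\Omega_A\mid U_A)\nonumber\\
&\quad\le\eta+J_{BA}+J_{CA}+n .
\label{eq:b5}
\end{align}

\paragraph{Conclusion}
Let $h=H(P_1)+H(P_3)+H(Q_1)+H(Q_3)\le4n$. Add \eqref{eq:b1}--\eqref{eq:b5}, and use $J_{AB}+J_{BA}\le n$ and $J_{AC}+J_{CA}\le n$. The result is
\[
8\sigma+h+H(P_3,Q_3)\le5\eta+3f+4g+7n .
\]
Since ${\rm out}(W)=h-f-g$, we have
\begin{equation}
\rho(W)=h-f-g-\eta .
\label{eq:rho}
\end{equation}
Eliminating $\eta$ gives
\[
8\sigma+5\rho(W)+H(P_3,Q_3)+2f+g\le4h+7n\le23n .
\]
This proves Lemma~\ref{lmm:bridge}, and with it Theorem~\ref{thm:asym}.

\section{Proof of Theorem \ref{thm:oneshot}}
\label{sec:oneshot}

When $n=1$, each edge is used in only one direction. Lemma~\ref{lmm:bridge} then excludes certain directions at the ports of a bridge. We combine four bridges so that every choice is excluded.

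\subsection{Description of the network}

Join $u_i^1$ to $u_i^2$ by an edge $e_i$, for $i=1,\dots,k$. For each $i<j$, add a chain $\Gamma_{ij}$ of four bridges. Its leftmost and rightmost $P$-ports lead to $u_i^1$ and $u_i^2$. Its leftmost and rightmost $Q$-ports lead to $u_j^1$ and $u_j^2$. The bridges are placed as follows.
\begin{center}
\begin{tabular}{c|cccc}
Bridge & 1 & 2 & 3 & 4\\
\hline
Side of $P_1$ & right & left & right & left\\
Side of $Q_1$ & right & right & left & left
\end{tabular}
\end{center}
The graph has $2k+16\binom k2=8k^2-6k$ nodes.

For each $i<j$ there are three wiretap sets. Each contains all edges of all chains other than $\Gamma_{ij}$, together with one of the following:
\begin{enumerate}
\item[W1)] the edges $e_i$ and $e_j$;
\item[W2)] the edge $e_i$ and the $Q$-edges of $\Gamma_{ij}$;
\item[W3)] the edge $e_j$ and the $P$-edges of $\Gamma_{ij}$.
\end{enumerate}

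\subsection{A KRP serving all pairs}

By Lemma~\ref{lmm:chain}, the chain $\Gamma_{ij}$ gives a bit $p$ to pair $i$ and a bit $q$ to pair $j$. Each pair $i$ takes as its key the sum of $r_{e_i}$ and all the bits it gets from chains.

Consider a wiretap set belonging to $i<j$. The edges $e_l$ with $l\ne i,j$ are not wiretapped. For pairs $i$ and $j$, the bits $(p,q)$ are hidden under W1, the bits $(p,r_{e_j})$ under W2, and the bits $(r_{e_i},q)$ under W3. So each key has a hidden summand of its own. These $k$ summands are uniform given the adversary's information and all other summands. Hence the KRP is perfectly secure.

\subsection{Proof that no KRP-by-SNC serves two pairs}

Suppose that a one-shot KRP-by-SNC serves pairs $i<j$. We use the notation of Section~\ref{sec:notation} with $K^a=(K_i^a,K_j^a)$ for $a=1,2$. Then $\ell=2$.

Let $W$ be a bridge of $\Gamma_{ij}$. Let $N_2$ consist of $u_i^2$, $u_j^2$, and the bridges of $\Gamma_{ij}$ to the right of $W$. Put $N_1=V\setminus(N_2\cup W)$. All edges between $N_1$ and $N_2$ lie in the set W1, so Lemma~\ref{lmm:cut} gives $\rho(W)\ge2$.

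Next add $W$ to either $N_1$ or $N_2$, and apply Lemma~\ref{lmm:cut} with $t=0$ and the set W2 or W3. The only crossing edges not wiretapped are one port of $W$ and one of $e_i,e_j$. Hence all four entropies in \eqref{eq:sigma} equal $1$. In particular $\sigma=1$ and $H(P_3,Q_3)=2$. Each port carries a uniform bit in a fixed direction, so $f$ and $g$ count inward ports.

Every bridge of $\Gamma_{ij}$ therefore obeys two rules.
\begin{enumerate}
\item[R1)] \emph{$P_1$ and $Q_1$ are not both inward.} Indeed, Lemma~\ref{lmm:bridge} gives $2f+g\le3$.
\item[R2)] \emph{The two $P$-ports are not both inward, and neither are the two $Q$-ports.} By \eqref{eq:rho}, $f+g+\eta\le2$. If both $P$-ports were inward, then both $Q$-ports would be outward and $\eta=0$. By Lemma~\ref{lmm:flow}(a), $Q_1$ would be a function of $U_W,P_1,P_3$. Then $H(Q_1\mid P_1,P_3)\le\eta=0$, contrary to $\sigma=1$. The other case is symmetric.
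\end{enumerate}

Number the five $P$-ports of the chain $0,\dots,4$ from left to right, and call this sequence the $P$-line. Define the $Q$-line similarly. Bridge $b$ lies between ports $b-1$ and $b$. By R2, if a port points right, then so do all later ports of its line.

By R1 at bridge 1, port 1 of some line points right. Ports $1,2,3$ of that line then all point right. By R1 at bridge 4, port 3 of some line points left. Ports $1,2,3$ of that line then all point left. So the two lines run in opposite directions through bridges 2 and 3. If the $P$-line points right, bridge 2 violates R1. If it points left, bridge 3 does. This contradiction proves Theorem~\ref{thm:oneshot}.

\subsection{Note on two-bit keys for one pair}

Join two users by one such chain and one direct edge $e$. This gives a planar graph with $18$ nodes. Let the wiretap sets be $\{e\}$, the $P$-edges, and the $Q$-edges. The key $(p+r_e,q+r_e)$ is perfectly secure. For a one-shot KRP-by-SNC with a perfectly secure two-bit key, Lemma~\ref{lmm:cut} again gives $\rho(W)\ge2$ and $\sigma=1$ at every bridge, and the same contradiction follows. Thus the one-symbol equivalence of Ref.~\cite{Ando} already fails for two bits.

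\section{Proof of Theorem \ref{thm:upper}}
\label{sec:upper}

In a linear KRP, each receiver needs only a sum of announcements. We show that the partial sums crossing a cut can be compressed to a size proportional to that cut, and then compute them on trees.

\subsection{Tree decompositions}

A \emph{decomposition tree} of $G$ is a tree whose leaves are the nodes of $G$. Each inner tree node is placed at a node of $G$. Each tree edge $\varphi$ is assigned a path of $G$ between the places of its two ends. Let $W_\varphi\subseteq V$ be the set of leaves on one side of $\varphi$.

R\"acke \cite{Racke} proved that there are decomposition trees $T_j$ and weights $\lambda_j\ge0$ with sum $1$ such that every $e\in E$ satisfies
\begin{equation}
\sum_j\lambda_j\sum_{\varphi\in T_j:\ e\in{\rm path}(\varphi)}|\partial W_\varphi|\le\gamma,\qquad\gamma=O(\log|V|).
\label{eq:racke}
\end{equation}
Parallel edges are handled by treating them as one capacitated edge and spreading its load evenly. We may take $\gamma$ to be an integer and the weights to be rational, since \eqref{eq:racke} is then a linear system with integer coefficients.

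\subsection{Compression of partial sums}

Let $a_i$ and $b_i$ be the sender and the receiver of pair $i$. Let $z_v$ consist of $U_v$ and the local keys at $v$. We start with a reduction like that in Theorem 2 of Ref.~\cite{Ando}.

Subtract from each announcement the contribution of the earlier ones. Each announcement then depends on a single $z_v$, and the public information is unchanged. Next subtract from each key the public part of the sender's formula for it. This preserves perfect security, because the keys are uniform given $A(F)$. The resulting key $k_i$ is a linear function of $z_{a_i}$, and
\begin{equation}
k_i=\mu_i(z_{b_i})+\sum_{v\in V}\pi_{v,i}(z_v).
\label{eq:normal}
\end{equation}
Here all maps are linear, and each $\pi_{v,i}(z_v)$ is determined by the announcements.

Let $m_i\in\{0,1\}^{\ell_i}$ be the message. Put $c_{v,i}=\pi_{v,i}(z_v)$ for $v\ne a_i$, and $c_{a_i,i}=\pi_{a_i,i}(z_{a_i})+k_i+m_i$. By \eqref{eq:normal}, the receiver $b_i$ can decode $m_i$ from $\sum_{v\ne b_i}c_{v,i}$. For $W\subseteq V$ define
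\[
c_W=\Bigl(\sum_{v\in W}c_{v,i}\Bigr)_{i:\ b_i\notin W}.
\]

\begin{Lmm}
\label{lmm:dim}
The vector $c_W$ lies in a fixed linear space of dimension at most $2n|\partial W|$.
\end{Lmm}

\begin{proof}
Let $b_i\notin W$. Consider $\sum_{v\in W}\pi_{v,i}(z_v)$, with $k_i$ added if $a_i\in W$. This is a linear function of the data of $W$. By \eqref{eq:normal}, it also equals a linear function of the data of $V\setminus W$. It therefore depends only on the local keys of $\partial W$.

Let ${\cal I}=\{i:a_i\in W,\ b_i\notin W\}$. It follows that $c_W$ is a linear function of those $n|\partial W|$ key bits and of $(m_i)_{i\in{\cal I}}$. It also follows that $(k_i)_{i\in{\cal I}}$ is determined by the same key bits and the announcements. These keys are uniform given the announcements, so $\sum_{i\in{\cal I}}\ell_i\le n|\partial W|$.
\end{proof}

\subsection{Construction of the SNC scheme}

Choose $t$ so that every $t\lambda_j$ is an integer. Perform $t$ independent runs, of which $t\lambda_j$ use the tree $T_j$.

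In each run, one end of every edge $e$ first draws $r_e$ and sends it to the other end. Then, across each tree edge and in each direction, the nodes send $c_W$ along the assigned path, where $W$ is the set of leaves on the sending side. A leaf computes this vector from its own data. An inner tree node computes it from the vectors arriving on its other tree edges. The transmissions can thus be scheduled in order of increasing size of the sending subtree. Finally $b_i$ receives $c_{V\setminus\{b_i\}}$ and decodes $m_i$.

Every $c_W$ is a function of the announcements of the KRP and of the ciphertexts $k_i+m_i$. So the scheme is perfectly secure. By Lemma~\ref{lmm:dim} and \eqref{eq:racke}, each edge of $G$ carries at most $t(1+4\gamma)n$ bits, while pair $i$ transmits $t\ell_i$ bits. This proves Theorem~\ref{thm:upper}.

\section{Summary and outlook}

With suitable wiretap sets, free public discussion strictly increases the capacity of an undirected network, even for one user pair on a planar graph. This holds for sending a message and for generating a key. In the one-shot setting with perfect security, the advantage can be $k$ pairs against one. With long blocks, the advantage of a linear, perfectly secure KRP is at most a factor $O(\log|V|)$.

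We have not determined the largest asymptotic factor. The graph $G_1$ gives at least $78/77$, and we do not know whether the factor can grow with the network. We also leave open whether an asymptotic gap exists for several pairs when no edge is wiretapped, and whether Theorem~\ref{thm:upper} extends to nonlinear KRPs.

\appendices

\section{Proof of Lemma \ref{lmm:flow}}

By induction on time, each bit sent by a node of $W$ is a function of $U_W$ and of the earlier bits on $\partial W$. In particular,
\[
H(\Omega_W\mid U_W,S_F)=H(S_{\partial W\setminus F}\mid U_W,S_F).
\]
Expand the right-hand side by the chain rule in order of time. A bit leaving $W$ contributes zero. A bit entering $W$ contributes at most its weight. This proves (a).

For (b), use the same expansion with $W=N_i$ and $F=\varnothing$. Bound the term of a bit coming from $V\setminus N$ by its weight. Bound the term of a bit coming from $N_j$ by its entropy given all earlier bits on $F_{ij}$. By the chain rule, the latter bounds for the two directions between $N_i$ and $N_j$ add up to $H(S_{F_{ij}})$. Summing over $i$ and using $\sum_iH(U_{N_i})=H(U_N)$ proves (b).

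\section{Proof of Lemma \ref{lmm:cut}}

Put $N=N_1\cup N_2$. No edge joins two different $W_i$, so ${\rm in}(N)=\sum_i{\rm out}(W_i)$. For the same reason, the views $\Omega_{N_1},\Omega_{N_2}$ together contain every $S_{\partial W_i}$. Hence
\begin{align*}
H(\Omega_{N_1},\Omega_{N_2})&\ge H(U_V)-\sum_iH(U_{W_i}\mid S_{\partial W_i})\\
&=H(U_N)+\sum_i\eta(W_i).
\end{align*}
Subtracting this from the bound of Lemma~\ref{lmm:flow}(b) gives
\[
I(\Omega_{N_1};\Omega_{N_2})\le H(S_{F_{12}})+\sum_i\rho(W_i).
\]
Both views contain $S_{F_{12}}$, so this says that
\[
I(\Omega_{N_1};\Omega_{N_2}\mid S_{F_{12}})\le\sum_i\rho(W_i).
\]
The bits on each edge of $F$ belong to one of the two views. Conditioning on a function of either argument cannot increase a mutual information, so the last bound remains true when we also condition on $S_F$. Therefore
\begin{align*}
\ell&\le I(\Omega_{N_1};\Omega_{N_2}\mid S_F)\\
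&\le H(S_{F_{12}}\mid S_F)+I(\Omega_{N_1};\Omega_{N_2}\mid S_{F_{12}},S_F)\\
&\le H(S_{F_{12}}\mid S_F)+\sum_i\rho(W_i).
\end{align*}

\begin{thebibliography}{99}

\bibitem{CY}
N.~Cai and R.~W. Yeung, ``Secure network coding,'' in \emph{Proc. IEEE ISIT}, 2002.

\bibitem{CHK}
T.~Cui, T.~Ho, and J.~Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' arXiv:0911.0467.

\bibitem{KFT}
G.~Kato, M.~Fujiwara, and T.~Tsurumaru, ``Advantage of the key relay protocol over secure network coding,'' arXiv:2111.13328.

\bibitem{Ando}
Y.~Ando, E.~Chen, G.~Kato, T.~Tsurumaru, D.~Zhang, and D.~Zvada, ``Key relay and secure network coding: One-shot equivalence and separation on undirected networks,'' arXiv:2611.16776.

\bibitem{HKNW}
N.~J.~A. Harvey, R.~Kleinberg, C.~Nair, and Y.~Wu, ``A `chicken \& egg' network coding problem,'' in \emph{Proc. IEEE ISIT}, 2007.

\bibitem{BK}
A.~Blasiak and R.~Kleinberg, ``The serializability of network codes,'' in \emph{Proc. ICALP}, 2010.

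\bibitem{LLL}
S.~Liu, Z.~Li, and B.~Li, ``A transcript inequality and a contraction bound for undirected multiple-unicast networks,'' arXiv:2612.30597.

\bibitem{LE}
M.~Langberg and M.~Effros, ``Network coding multicast key-capacity,'' arXiv:2202.03918.

\bibitem{Jain}
K.~Jain, V.~V. Vazirani, and G.~Yuval, ``On the capacity of multiple unicast sessions in undirected graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{HW}
A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{GK}
A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.

\bibitem{DPP}
D.~Data, V.~M. Prabhakaran, and M.~M. Prabhakaran, ``Communication and randomness lower bounds for secure computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

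\bibitem{Racke}
H.~R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{Proc. ACM STOC}, 2008, pp.~255--264.

\end{thebibliography}

\end{document}
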